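# A Short Proof of WBIC Consistency for Causal Discovery under Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear Gaussian causal models with correlated errors can be singular, which complicates the analysis of any score used to select among them. Zhou, Ng, and Zhang proved that minimizing the Widely Applicable Bayesian Information Criterion (WBIC) over a finite family of such models recovers the algebraic equivalence class of the generating graph, for prior-almost every generating parameter. We give a short proof under the same hypotheses and strengthen the conclusion to hold almost surely. The central step compares the masses that two priors assign to a small ball of covariance matrices, averaged over the center of the ball. Tonelli's theorem and a one-variable polynomial estimate then separate the two real log-canonical thresholds without computing either. The proof needs no dimension theory, stratification, or local normal form, and it does not invoke Watanabe's WBIC theorem. Beyond textbook analysis and probability, its only input is the classical asymptotic form of the volume of an analytic sublevel set.

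## 1 INTRODUCTION

Score-based causal discovery assigns a number to each candidate graph and returns a graph with the best value. When some common causes are unobserved, the candidates are *acyclic directed mixed graphs* (ADMGs), and their linear Gaussian models can have degenerate Fisher information (Drton, 2009). Singular learning theory measures the complexity of such a model by its *real log-canonical threshold* (RLCT), and the WBIC is a score whose leading penalty is the RLCT times $\log n$ (Watanabe, 2009, 2013).

Knowing the form of the penalty does not establish consistency. One must also show that a wrong graph that fits the true distribution pays a strictly larger penalty than the generating graph. Zhou et al. (2026a) assumed an ordering of this kind. Zhou et al. (2026b, Theorem 4) removed the assumption and proved that the WBIC identifies the generating graph's *algebraic equivalence class* (AEC). Their argument stratifies the parametrizations, bounds Jacobian ranks and fiber dimensions, and puts the Kullback–Leibler (KL) divergence in a normal form at each point of a fiber. It then checks the hypotheses of Watanabe's WBIC theorem and treats graphs that miss the truth separately.

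This paper shows that the local geometry can be bypassed. The theorem concerns almost every truth, so we may integrate over the truth, and the resulting integral is easy to bound. (1) We obtain the RLCT gap from one inequality between measures of balls and one polynomial that distinguishes the two graphs. The argument also gives an explicit lower bound on the gap. (2) We derive the leading term of the WBIC from Jensen's inequality, whether or not the graph fits the truth. (3) We deduce that, almost surely, every WBIC minimizer lies in the correct AEC for all large $n$. Appendix A discusses earlier work, and Appendix B contains the complete proofs.

### 1.1 Preliminaries

Let $\mathbb G$ be a finite family of ADMGs on the same $p$ variables. A parameter of $\mathcal G\in\mathbb G$ is a pair $\theta=(\Lambda,\mathcal E)$. The coefficient matrix $\Lambda$ is supported on the directed edges, and the error covariance $\mathcal E\succ0$ has its off-diagonal support on the bidirected edges. The free entries range over an open set $\Theta_{\mathcal G}\subseteq\mathbb R^{k_{\mathcal G}}$. The observed distribution is $p_{\mathcal G,\theta}=\mathcal N(0,\Sigma_{\mathcal G}(\theta))$, where
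$$\Sigma_{\mathcal G}(\theta)=(I-\Lambda)^{-1}\mathcal E(I-\Lambda)^{-\top}.$$
This map is polynomial, because acyclicity gives $(I-\Lambda)^{-1}=\sum_{j<p}\Lambda^j$. It need not be injective, and two vertices may be joined by edges of both types. We write $\mathcal C_{\mathcal G}=\Sigma_{\mathcal G}(\Theta_{\mathcal G})$ for the covariance model.

We use the priors of Zhou et al. (2026b, Appendix D.1). Each graph has a fixed prior $\Pi_{\mathcal G}$ supported on a compact semialgebraic set $W_{\mathcal G}\subset\Theta_{\mathcal G}$ that is the closure of its interior. Its density is positive on $W_{\mathcal G}$ and extends analytically to a neighborhood of $W_{\mathcal G}$.

The observations $\mathbf v_1,\mathbf v_2,\dots$ are i.i.d. from $q=\mathcal N(0,S)$ with $S\succ0$. With $L_n(\theta)=-\frac1n\sum_{i\le n}\log p_{\mathcal G,\theta}(\mathbf v_i)$, the score is
$$\mathrm{WBIC}_n(\mathcal G)=\frac{\int nL_n\,e^{-n\beta L_n}\,d\Pi_{\mathcal G}}{\int e^{-n\beta L_n}\,d\Pi_{\mathcal G}},\qquad \beta=\frac1{\log n}.\tag{1}$$
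Matrices carry the Frobenius norm, and $B(S,r)$ is the open ball of radius $r$ about $S$.

## 2 CONSISTENCY THROUGH PRIOR VOLUMES

We work throughout with the prior mass of parameters whose distribution is close to $q$. The following classical result says that this mass decays at a definite rate. Its sources are given in Appendix B.1.

**Fact 1** (Volume asymptotics). *Let $W\subset\mathbb R^k$ be compact and semialgebraic. Let $f$ and $\varphi$ be analytic on a neighborhood of $W$ and nonnegative on $W$, and set $v(\varepsilon)=\int_{W\cap\{f\le\varepsilon\}}\varphi\,d\theta$. Then either $v(\varepsilon)=0$ for all small $\varepsilon>0$, or*
$$v(\varepsilon)\sim c\,\varepsilon^{\lambda}\big(\log(1/\varepsilon)\big)^m\qquad(\varepsilon\downarrow0)$$
*for some $c>0$, $\lambda\ge0$, and integer $m\ge0$.*

Apply this to the analytic function $K_{\mathcal G}(\theta)=\mathrm{KL}(q\,\|\,p_{\mathcal G,\theta})$. With the convention $\log0=-\infty$, the limit
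$$\lambda_{\mathcal G}(S)=\lim_{\varepsilon\downarrow0}\frac{\log\Pi_{\mathcal G}\{K_{\mathcal G}\le\varepsilon\}}{\log\varepsilon}\in[0,\infty]\tag{2}$$
exists. This is the volume definition of the RLCT, extended by the value $\infty$ to graphs whose prior support misses $q$. Fact 1 involves no data, and it says nothing about the size of the exponent or how the exponents of two graphs compare. We first connect the exponent to the score.

**Proposition 2** (Leading term of the WBIC). *For every $S\succ0$ and $\mathcal G\in\mathbb G$, almost surely*
$$\frac{\mathrm{WBIC}_n(\mathcal G)+\sum_{i\le n}\log q(\mathbf v_i)}{\log n}\longrightarrow\lambda_{\mathcal G}(S)\quad\text{in }[0,\infty].\tag{3}$$

The reason is a separation of scales. The tempered posterior resolves covariances at distance $\sqrt{\log n/n}$, while the sampling error is almost surely $O(\sqrt{\log\log n/n})$. To leading order, the score is therefore a deterministic integral.

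### 2.1 From One Polynomial to the RLCT Gap

The centering in Eq. (3) is common to all graphs, so it remains to compare their exponents. The target of the comparison is the following class.

**Definition 3** (Algebraic equivalence; van Ommen and Mooij, 2017). The class $\mathrm{AEC}(\mathcal G^*)$ consists of the graphs $\mathcal G\in\mathbb G$ for which the same real polynomials vanish on $\mathcal C_{\mathcal G}$ as on $\mathcal C_{\mathcal G^*}$. Equivalently, the two sets have the same real Zariski closure.

A graph outside the class thus comes with a polynomial that vanishes on exactly one of the two covariance models. We use nothing else about algebraic equivalence.

**Example 1.** Let $\mathcal G^*$ be the chain $1\to2\to3$, and let $\mathcal G$ add the edge $2\leftrightarrow3$. Write $a,b$ for the two edge coefficients and $\omega_{ij}$ for the entries of $\mathcal E$. In $\mathcal G$ we have $\sigma_{12}=a\omega_{11}$, $\sigma_{13}=b\sigma_{12}$, and $\sigma_{23}=b\sigma_{22}+\omega_{23}$. The polynomial $h=\sigma_{13}\sigma_{22}-\sigma_{12}\sigma_{23}$ therefore satisfies
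$$h\circ\Sigma_{\mathcal G}=-a\,\omega_{11}\,\omega_{23}.$$
It vanishes on $\mathcal C_{\mathcal G^*}$, where $\omega_{23}=0$, but not on $\mathcal C_{\mathcal G}$. Since $\mathcal C_{\mathcal G^*}\subset\mathcal C_{\mathcal G}$, fit alone need not rule out $\mathcal G$. ■

**Lemma 4** (RLCT gap). *Let $\mathcal G^*\in\mathbb G$ and $\mathcal G\in\mathbb G\setminus\mathrm{AEC}(\mathcal G^*)$. For $\Pi_{\mathcal G^*}$-almost every $\theta^*$, the covariance $S=\Sigma_{\mathcal G^*}(\theta^*)$ satisfies $\lambda_{\mathcal G^*}(S)<\lambda_{\mathcal G}(S)$. More precisely, for almost every $\theta^*$ the exponent $\lambda_{\mathcal G^*}(S)$ is finite and the following hold.*

*(i) If a polynomial vanishes on $\mathcal C_{\mathcal G}$ but not on $\mathcal C_{\mathcal G^*}$, then $\lambda_{\mathcal G}(S)=\infty$.*

*(ii) If a polynomial $h$ vanishes on $\mathcal C_{\mathcal G^*}$ but not on $\mathcal C_{\mathcal G}$, and $D=\deg(h\circ\Sigma_{\mathcal G})$, then*
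$$\lambda_{\mathcal G}(S)\ge\lambda_{\mathcal G^*}(S)+\frac1{2D}.$$

Part (ii) is the main point. Let $\mu$ and $\nu$ be the laws of the covariance matrix under the priors of $\mathcal G$ and $\mathcal G^*$. Averaged over $S\sim\nu$, the ratio $\mu(B(S,r))/\nu(B(S,2r))$ is at most the mass that $\mu$ places within distance $r$ of the support of $\nu$. The polynomial $h$ is $O(r)$ there, so this mass is $O(r^{1/D})$. The competitor therefore loses a fixed power of $r$ at almost every truth, whatever its singularities are. In Example 1, $D=3$ and the gap is at least $1/6$ for every admissible pair of priors.

Proposition 2 and Lemma 4 together give the main result.

**Theorem 5** (AEC consistency). *Fix $\mathcal G^*\in\mathbb G$. For $\Pi_{\mathcal G^*}$-almost every $\theta^*$, i.i.d. sampling from $q=p_{\mathcal G^*,\theta^*}$ gives, with probability one,*
$$\operatorname*{arg\,min}_{\mathcal G\in\mathbb G}\mathrm{WBIC}_n(\mathcal G)\subseteq\mathrm{AEC}(\mathcal G^*)\quad\text{for all sufficiently large }n.$$
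*In particular, every measurable choice of minimizer $\hat{\mathcal G}_n$ satisfies $P_q^{\otimes n}\{\hat{\mathcal G}_n\in\mathrm{AEC}(\mathcal G^*)\}\to1$.*

The last sentence is Theorem 4 of Zhou et al. (2026b).

## 3 CONCLUSION

AEC consistency of the WBIC follows from a comparison of prior volumes, averaged over the generating parameter. The same argument gives almost sure selection and a lower bound on the RLCT gap in terms of the degree of one polynomial. It does not recover two auxiliary results of Zhou et al. (2026b), namely the exact value of $\lambda_{\mathcal G^*}$ and the $O_p(\sqrt{\log n})$ remainder in the WBIC expansion. Neither is needed for their theorem. As in their work, the guarantee concerns the exact WBIC and excludes a prior-null set of generating parameters.

# Supplementary Materials

## A RELATED WORK

This appendix records the origins of the theorem and of the tools used here, and then compares the two proofs.

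**Scores for models with hidden variables.** Algebraic equivalence of linear structural equation models was studied by van Ommen and Mooij (2017). Ng et al. (2024) recover latent-variable structures up to algebraic equivalence, using a dimension-based score and a generalized faithfulness assumption. Nguyen and Hirose (2026) prove strong consistency of the BIC in factor analysis. Bellot et al. (2024) apply the WBIC to discrete causal graphs with confounding.

**Volumes and the WBIC.** The relation between prior volume, the RLCT, and the free energy is due to Watanabe (2009). The in-probability form of Proposition 2 for realizable truths is a special case of Watanabe (2013, Theorem 4), which covers far more general models and gives a finer remainder. Our passage from partition functions to a mean is the convexity argument known in statistical mechanics as Griffiths' lemma (Griffiths, 1964).

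**Averaging over the truth.** Proving a statement for prior-almost every parameter by integrating against the prior goes back to Doob (1949), and Dawid (1992) used this idea for Bayesian model selection. Dividing by the measure of an enlarged ball is a standard device for nondoubling measures (Nazarov et al., 1998; Stempak, 2015). The Tonelli computation in Lemma 6 is the usual way to bound an averaging operator on $L^1$; see Aldaz (2019). Lemma 7 is a classical sublevel estimate, with sharp forms in Carbery and Wright (2001). We prove both lemmas and claim neither as new.

**Positioning.** The only earlier proof of the theorem that we know is that of Zhou et al. (2026b). We keep their division into a score expansion and an RLCT gap. The Gaussian estimate of Eq. (4) and the null-set argument behind Lemma 4(i) also have counterparts in their proof. Our contribution is the averaging proof of the gap, together with a direct treatment of the score. The first replaces irreducibility, rank stratification, fiber-dimension bounds, the analytic splitting lemma, and the patching of local thresholds (their Lemmas 3 and 11–14). The second replaces Watanabe's theorem, the verification of its four conditions (their Lemma 10), and the posterior concentration argument for graphs that miss the truth. Both proofs rely on deterministic asymptotics of the kind in Fact 1. Theirs uses them in its Lemma 14 and within Watanabe's theorem.

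## B PROOFS

Appendix B.1 gives the sources for Fact 1 and expresses the RLCT through balls of covariance matrices. Appendix B.2 proves Proposition 2. Appendix B.3 proves Lemma 4 and Theorem 5. The letters $c$ and $C$ denote positive constants that may change from line to line.

### B.1 Volumes and covariance balls

**Sources for Fact 1.** The function $(\varepsilon,\theta)\mapsto\varphi(\theta)\mathbf 1\{\theta\in W,\ f(\theta)\le\varepsilon\}$ is globally subanalytic. Its integral over $\theta$ is therefore a polynomial in globally subanalytic functions of $\varepsilon$ and logarithms of positive such functions (Comte et al., 2000; Cluckers and Miller, 2011, Theorem 1.3). For small $\varepsilon>0$, any function of this form is a finite sum $\sum_{j\ge0}P_j(\varepsilon)(\log\varepsilon)^j$ with convergent Puiseux series $P_j$; see Kaiser and Ruppert (2017, Proposition 1.2). Fact 1 records the leading term, and $\lambda\ge0$ because $v$ is bounded. For the Laplace-integral version familiar in singular learning theory, see Lin (2017, Theorem 2.10).

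**The Gaussian divergence.** Fix $\mathcal G$ and $S\succ0$, and write $\Sigma=\Sigma_{\mathcal G}(\theta)$. If $a_1,\dots,a_p$ are the eigenvalues of $S^{1/2}\Sigma^{-1}S^{1/2}$, then
$$K_{\mathcal G}(\theta)=\tfrac12\sum_i(a_i-1-\log a_i),\qquad \sum_i(a_i-1)^2=\big\|S^{1/2}(\Sigma^{-1}-S^{-1})S^{1/2}\big\|^2.$$
For $\theta\in W_{\mathcal G}$, the $a_i$ stay in a compact subinterval of $(0,\infty)$. On that interval $a-1-\log a\asymp(a-1)^2$, where $\asymp$ denotes two-sided bounds up to constants. Also, $\Sigma^{-1}-S^{-1}=\Sigma^{-1}(S-\Sigma)S^{-1}$, with $\Sigma$ and $\Sigma^{-1}$ bounded on $W_{\mathcal G}$. Hence
$$K_{\mathcal G}(\theta)\asymp\|\Sigma^{-1}-S^{-1}\|^2\asymp\|\Sigma-S\|^2\qquad\text{on }W_{\mathcal G}.\tag{4}$$
Let $\mu_{\mathcal G}$ be the law of $\Sigma_{\mathcal G}(\theta)$ for $\theta\sim\Pi_{\mathcal G}$. By Eq. (4), $\mu_{\mathcal G}(B(S,r))$ lies between $\Pi_{\mathcal G}\{K_{\mathcal G}\le cr^2\}$ and $\Pi_{\mathcal G}\{K_{\mathcal G}\le Cr^2\}$. Thus Eq. (2) gives
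$$2\lambda_{\mathcal G}(S)=\lim_{r\downarrow0}\frac{\log\mu_{\mathcal G}(B(S,r))}{\log r}.\tag{5}$$

### B.2 Proof of Proposition 2

We drop the subscript $\mathcal G$ and write $\lambda=\lambda_{\mathcal G}(S)$, $v(\varepsilon)=\Pi\{K\le\varepsilon\}$, and $t=n/\log n$. We first remove the sampling error, then compute a ratio of partition functions, and finally apply Jensen's inequality.

Let $S_n=\frac1n\sum_{i\le n}\mathbf v_i\mathbf v_i^\top$ and
$$H_n(\theta)=\beta\sum_{i\le n}\log\frac{q(\mathbf v_i)}{p_\theta(\mathbf v_i)}=tK(\theta)+\frac t2\operatorname{tr}\!\big[(\Sigma^{-1}-S^{-1})(S_n-S)\big].$$
By Eq. (1), the left side of Eq. (3) equals $\mathbb E_n[H_n]$, where $\mathbb E_n$ is expectation under the probability measure proportional to $e^{-H_n}d\Pi$. Cauchy–Schwarz and Eq. (4) give
$$|H_n-tK|\le C\sqrt t\,\|S_n-S\|\,\sqrt{tK}\qquad\text{on }W.$$
By the law of the iterated logarithm, an average of $n$ centered i.i.d. variables of finite variance is almost surely $O(\sqrt{\log\log n/n})$ (Hartman and Wintner, 1941). Applied to the entries of $S_n-S$, it gives $\sqrt t\,\|S_n-S\|\to0$ almost surely. Fix a sample path on which this holds. Since $\sqrt x\le1+x$, for each $\eta\in(0,1)$ and all large $n$ we have
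$$(1-\eta)\,tK-\eta\le H_n\le(1+\eta)\,tK+\eta\qquad\text{on }W.\tag{6}$$
If $\lambda=\infty$, then $v(\varepsilon_0)=0$ for some $\varepsilon_0>0$ by Fact 1. In that case $\mathbb E_n[H_n]\ge(1-\eta)t\varepsilon_0-\eta\to\infty$, as claimed.

Now suppose $\lambda<\infty$, and for $\tau>0$ set
$$Z(\tau)=\int e^{-\tau K}\,d\Pi=\int_0^\infty e^{-u}\,v(u/\tau)\,du.$$
By Fact 1, $v(u/\tau)/v(1/\tau)\to u^\lambda$ as $\tau\to\infty$. This ratio is at most $1$ for $u\le1$. For $u\ge1$ and large $\tau$ it is at most $Cu^\lambda$, because Fact 1 and $v\le1$ give $v(\varepsilon)\le C\varepsilon^\lambda(1+\log_+(1/\varepsilon))^m$ for every $\varepsilon>0$. Dominated convergence yields $Z(\tau)\sim\Gamma(\lambda+1)\,v(1/\tau)$, and hence
$$Z(s\tau)/Z(\tau)\longrightarrow s^{-\lambda}\qquad\text{for every }s>0.$$
By Eq. (6), for large $n$,
$$e^{-s\eta}Z\big((1+\eta)st\big)\le\int e^{-sH_n}\,d\Pi\le e^{s\eta}Z\big((1-\eta)st\big).$$
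Divide by $Z(t)$, let $n\to\infty$, and then let $\eta\downarrow0$. This shows that $Z(t)^{-1}\int e^{-sH_n}d\Pi\to s^{-\lambda}$ for every $s>0$.

Finally, for each $\alpha<1$, Jensen's inequality gives
$$\alpha\,\mathbb E_n[H_n]\le\log\mathbb E_n\big[e^{\alpha H_n}\big]=\log\frac{\int e^{-(1-\alpha)H_n}\,d\Pi}{\int e^{-H_n}\,d\Pi}\longrightarrow-\lambda\log(1-\alpha).$$
Dividing by $\alpha>0$ and letting $\alpha\downarrow0$ gives $\limsup_n\mathbb E_n[H_n]\le\lambda$. Dividing by $\alpha<0$ and letting $\alpha\uparrow0$ gives $\liminf_n\mathbb E_n[H_n]\ge\lambda$. $\square$

### B.3 Proof of Lemma 4 and Theorem 5

The gap rests on two elementary estimates.

**Lemma 6.** *For Borel probability measures $\mu,\nu$ on a Euclidean space and every $r>0$,*
$$\int\frac{\mu(B(S,r))}{\nu(B(S,2r))}\,\nu(dS)\le\mu\{x:\operatorname{dist}(x,\operatorname{supp}\nu)<r\}.$$

*Proof.* The denominator is positive on $\operatorname{supp}\nu$. By Tonelli's theorem, the left side equals
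$$\int\left[\int_{B(x,r)}\frac{\nu(dS)}{\nu(B(S,2r))}\right]\mu(dx).$$
The bracket vanishes unless $B(x,r)$ meets $\operatorname{supp}\nu$. In that case it is at most $1$, because $S\in B(x,r)$ implies $B(S,2r)\supseteq B(x,r)$. $\square$

**Lemma 7.** *Let $\Pi$ be a probability measure on $\mathbb R^k$ with bounded support and bounded density, and let $P$ be a polynomial of degree $D\ge1$. Then $\Pi\{|P|\le r\}\le Cr^{1/D}$ for all $r>0$. In particular, the zero set of a nonzero polynomial is $\Pi$-null.*

*Proof.* Rotate coordinates so that the degree-$D$ part of $P$ takes a value $\gamma\ne0$ at the first basis vector. On every line parallel to that vector, $P$ factors as $\gamma\prod_{j=1}^D(y-z_j)$, with complex roots $z_j$ depending on the line. If $|P|\le r$, then $|y-z_j|\le(r/|\gamma|)^{1/D}$ for some $j$. These $y$ form a set of length at most $2D(r/|\gamma|)^{1/D}$. Integrating over the remaining coordinates, which range over a bounded set, gives the claim. $\square$

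*Proof of Lemma 4.* Write $\mu=\mu_{\mathcal G}$ and $\nu=\mu_{\mathcal G^*}$. A statement that holds for $\nu$-almost every $S$ holds at $S=\Sigma_{\mathcal G^*}(\theta^*)$ for $\Pi_{\mathcal G^*}$-almost every $\theta^*$.

We begin with finiteness. The boundary of $W_{\mathcal G^*}$ lies in the zero sets of the finitely many nonzero polynomials that describe $W_{\mathcal G^*}$, so almost every $\theta^*$ is an interior point. Near such a point, $\Sigma_{\mathcal G^*}$ is Lipschitz and the prior density is bounded below. Hence $\nu(B(S,r))\ge cr^{k_{\mathcal G^*}}$ for small $r$, and Eq. (5) gives $\lambda_{\mathcal G^*}(S)<\infty$.

For (i), let $h$ vanish on $\mathcal C_{\mathcal G}$ but not on $\mathcal C_{\mathcal G^*}$. Then $h\circ\Sigma_{\mathcal G^*}$ is a nonzero polynomial, so $h(S)\ne0$ for almost every $\theta^*$. A small ball about such an $S$ misses $\mathcal C_{\mathcal G}$, and Eq. (5) gives $\lambda_{\mathcal G}(S)=\infty$.

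For (ii), the polynomial $P=h\circ\Sigma_{\mathcal G}$ is nonzero. It has a zero, because the identity matrix lies in both covariance models, so $D\ge1$. Let $L>0$ be a Lipschitz constant for $h$ on a ball containing the supports of $\mu$ and $\nu$. Since $h=0$ on $\operatorname{supp}\nu\subseteq\Sigma_{\mathcal G^*}(W_{\mathcal G^*})$, Lemmas 6 and 7 give
$$\int\frac{\mu(B(S,r))}{\nu(B(S,2r))}\,\nu(dS)\le\mu\{|h|\le Lr\}=\Pi_{\mathcal G}\{|P|\le Lr\}\le Cr^{1/D}.\tag{7}$$
Divide by $r^{1/D}$ and apply Fatou's lemma along $r=1/j$. The lower limit of the resulting integrands has finite integral, so it is finite $\nu$-almost everywhere. Thus, for $\nu$-almost every $S$, there are a constant $C_S<\infty$ and a sequence $r\downarrow0$ along which
$$\mu(B(S,r))\le C_S\,r^{1/D}\,\nu(B(S,2r)).$$
Take logarithms, divide by $\log r<0$, and pass to the limit using Eq. (5). The result is
$$2\lambda_{\mathcal G}(S)\ge\frac1D+2\lambda_{\mathcal G^*}(S).$$

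By Definition 3, at least one of (i) and (ii) applies. Since $\lambda_{\mathcal G^*}(S)$ is finite, either gives $\lambda_{\mathcal G^*}(S)<\lambda_{\mathcal G}(S)$. $\square$

*Proof of Theorem 5.* The family $\mathbb G$ is finite, so for almost every $\theta^*$ Lemma 4 holds simultaneously for all $\mathcal G\notin\mathrm{AEC}(\mathcal G^*)$. Fix such a $\theta^*$. By Proposition 2, with probability one, each of these graphs satisfies
$$\frac{\mathrm{WBIC}_n(\mathcal G)-\mathrm{WBIC}_n(\mathcal G^*)}{\log n}\longrightarrow\lambda_{\mathcal G}(S)-\lambda_{\mathcal G^*}(S)\in(0,\infty].$$
For all large $n$, each of them therefore scores strictly worse than $\mathcal G^*$, and every minimizer lies in $\mathrm{AEC}(\mathcal G^*)$. For a measurable choice $\hat{\mathcal G}_n$, the indicator of $\{\hat{\mathcal G}_n\in\mathrm{AEC}(\mathcal G^*)\}$ tends to $1$ almost surely. Bounded convergence then shows that its expectation tends to $1$. $\square$
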